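\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nd}[1]{\|#1\|_{\Delta}}
\newcommand{\F}{\mathcal F}

\title{Group-Sparse Disagreement: The Implicit Bias of Gossip Training\\ with Trainable Gains on Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gossip averaging is meant to keep agents with different data close to one common model. We determine what it does when each parameter block is a trainable scalar gain times a weight vector, as in diagonal linear networks and two-layer ReLU networks with one output. We consider full gradients, any connected graph, gains that initially exceed the norms of their weight vectors, and any fixed ratio of averaging rate to step size. Time is continuous or, for smooth losses, discrete with small decaying steps. First, however strong the averaging, the gradient of every agent's \emph{own} loss tends to zero in time average, even without convexity. Second, for convex losses with a Polyak--{\L}ojasiewicz inequality and a coercive average, we identify the limit. Every agent minimizes its own loss, and among all such tuples of models the dynamics minimize a group-lasso norm of the differences between neighbors. This needs no small initialization and no explicit regularizer. For nonlinear least squares, any limit with full-row-rank Jacobians is first-order optimal for the same problem. Third, take noiseless Gaussian regression with $N$ dense models in $\mathbb R^d$ that differ in $s$ unknown coordinates. On an expander, plain gossip recovers all of them from $O(d/N+s\log(dN))$ samples per agent, which is optimal up to the logarithm.
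\end{abstract}

\section{Introduction}
In decentralized learning, agents alternate gradient steps on private data with averaging over a graph. The basic algorithm is D-PSGD \cite{lian}. Its accuracy drops on non-IID data, and many methods try to restore it. $D^2$ \cite{d2} cancels the heterogeneity with extra state, and quasi-global momentum \cite{qgm} modifies the momentum buffer. CGA \cite{cga} and Neighborhood Gradient Clustering (NGC) \cite{ngc} evaluate each model on its neighbors' data. Aketi, Kodge and Roy \cite{ngc}, whose work is our starting point, ask how much can be gained on non-IID data with almost no extra computation or memory.

These methods share a picture of what goes wrong. With step size $\eta$ and averaging rate $\gamma$, gossip training is gradient descent on the local losses plus a consensus penalty of strength $\gamma/\eta$ \cite{yuan,zeng}. For smooth strongly convex losses the agents settle within $O(\eta/\gamma)$ of the global minimizer \cite{yuan}. Heterogeneity thus appears as a small bias, and the task is to remove it.

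A neural network, however, has many parameter vectors for each function, and the penalty sees only parameters. If one factor of a product grows, the other can shrink, and disagreement in the second factor becomes cheap. Gradient flow on one machine conserves the imbalance between the factors \cite{du}, although finite steps and noise change it \cite{kunin,ziyin}.

Several works come close to this effect. Zhu et al.\ \cite{zhu} use the rescaling identity to prove exact consensus in distributed matrix factorization when one factor is private. Lim et al.\ \cite{lim} find that a truncated modified loss of FedAvg rewards dispersed client gradients. Collins et al.\ \cite{collins} show that FedAvg, from a suitably scaled initialization, learns a shared linear representation whose heads can then be fine-tuned. For overparameterized linear models, where one model fits all the data, local gradient descent can retain the centralized implicit bias \cite{vardhan}. To our knowledge, the implicit bias of gossip on factored models with conflicting data has not been identified. We therefore ask: \textit{when no single model suits all agents, what does gossip training converge to?}

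We answer this question for models with a trainable gain in every block. The agents first escape the consensus penalty, by letting gains grow. The blocks then compete for this growth, and the competition solves a convex multi-task learning problem that appears nowhere in the algorithm. On one machine, sparsity in regression with diagonal networks arises in the limit of small initialization \cite{woodworth}. The bias found here is exact at every initialization scale.

\textbf{Contributions:} The following results assume full gradients, a fixed ratio $\gamma/\eta$, and initially dominant gains. They cover D-PSGD, and the first three also cover NGC with data-variant cross-gradients ($\alpha=1$).
\begin{itemize}
\item Every local squared gradient has time average $O(\log t/t)$, without convexity. In continuous time this includes two-layer ReLU networks with one output (Theorem~\ref{thm:local}).
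\item For convex Polyak--{\L}ojasiewicz losses with a coercive average, the models approach the set of locally optimal tuples with the least group-lasso disagreement. We also find the exact growth rate of the gains (Theorem~\ref{thm:main}).
\item For nonlinear least squares, every limit with full-row-rank Jacobians is first-order optimal for the same problem (Theorem~\ref{thm:kkt}).
\item In noiseless Gaussian regression with sparse differences, this bias gives exact recovery of all local models. The sample size is near-optimal on expanders (Theorem~\ref{thm:rec}).
\end{itemize}

\section{Background}
There are $N\ge2$ agents. Agent $i$ has a loss $\ell_i(\theta)$, and the nominal goal is to minimize $\F=\frac1N\sum_i\ell_i$. The agents communicate through a mixing matrix $W=[w_{il}]$. D-PSGD follows the gradient of the agent's own loss. NGC with $\alpha=1$ follows the weighted mean of the neighbors' gradients at the agent's own model. Both therefore descend a local objective:
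\[
f_i=\ell_i\quad\text{(D-PSGD)},\qquad f_i=\sum_l w_{il}\,\ell_l\quad\text{(NGC)}.
\]
We subtract constants so that $\inf f_i=0$. In both cases $\frac1N\sum_if_i$ equals $\F$ up to a constant.

Let $c>0$ be the ratio of averaging rate to step size, and put $\Delta=c(I-W)$. For a tuple $y=(y^1,\dots,y^N)$ of vectors, define
\[
\nd y^2=\ip y{\Delta y}=c\sum_{i<l}w_{il}\|y^i-y^l\|^2 .
\]

\section{Gossip with Trainable Gains}
\textbf{Gains and weights:} The model $\theta$ has blocks $j=1,\dots,J$. For each block, agent $i$ stores $x^i_j=(a^i_j,v^i_j)$, a scalar gain and a weight vector, and its model is
\[
\theta^i_j=a^i_j\,v^i_j .
\]
Omitting an index means collecting over it. Thus $\theta^i$ is the model of agent $i$, and $\theta_j$ is block $j$ across all agents.

Scalar blocks give diagonal linear networks. A two-layer ReLU network $u\mapsto\sum_j\pm a_j\,\mathrm{ReLU}(\ip{v_j}u)$ with $a_j>0$ equals $\sum_j\pm\mathrm{ReLU}(\ip{\theta_j}u)$, so its blocks are its neurons. Any other architecture takes this form once each block is given a trainable multiplier.

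\subsection{The training dynamics}
We study the update of \cite{lian,ngc} without momentum:
\begin{equation}\label{eq:iter}
x^i_{(k+1)}=x^i_{(k)}-\eta_k\nabla_x f_i\big(\theta(x^i_{(k)})\big)+\gamma_k\sum_l(w_{il}-I_{il})\,x^l_{(k)},\qquad\gamma_k=c\,\eta_k .
\end{equation}
This is gradient descent on
\[
\Phi(x)=\sum_if_i(\theta^i)+\tfrac12\nd a^2+\tfrac12\nd v^2 .
\]
Writing $g^i=\nabla f_i(\theta^i)$, the corresponding flow $\dot x=-\nabla\Phi$ is
\begin{equation}\label{eq:flow}
\dot a^i_j=-\ip{v^i_j}{g^i_j}-(\Delta a_j)^i,\qquad \dot v^i_j=-a^i_jg^i_j-(\Delta v_j)^i .
\end{equation}
The flow is the small-step limit of training with constant $\eta$ and $\gamma=c\eta$.

\subsection{The disagreement program}
The limit will be described by the problem
\begin{equation}\tag{P}\label{eq:P}
R^*=\min\Big\{R(\theta):=\sum_{j=1}^J\nd{\theta_j}\ :\ \theta^i\in\arg\min f_i\ \text{ for all } i\Big\}.
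\end{equation}
The norms in $R$ are not squared. It is a group-lasso penalty, which favors blocks on which all agents agree exactly. Its minimizers do not depend on $c$.

Here is the intuition. Let $A_j=\frac1N\sum_ia^i_j$. When the gains nearly agree, the penalty in $\Phi$ is about $\frac12\sum_j\nd{\theta_j}^2/A_j^2$. Growing gains reduce it without changing any model. For a fixed value of $\sum_jA_j^2$, its minimum is $R(\theta)^2/(2\sum_jA_j^2)$. The analysis shows that the dynamics find this best allocation.

\section{Convergence Analysis}
We use the following assumptions.

\textbf{Assumption 1 - Regular Losses:} Each $f_i$ is bounded below. For the iteration \eqref{eq:iter}, it has a Lipschitz gradient. For the flow \eqref{eq:flow}, it is either $C^1$, or locally Lipschitz and definable in an o-minimal structure. The last case includes ReLU networks with squared or logistic loss on finite data, and there $g^i(t)$ is a Clarke subgradient.

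\textbf{Assumption 2 - Connected Mixing:} $W$ is symmetric, nonnegative and doubly stochastic, and its graph is connected.

\textbf{Assumption 3 - Dominant Gains:} Initially $a^i_j>\|v^i_j\|$ for all $i,j$.

For example, $a=1$ and $v=0$ is allowed. For scalar blocks, the symmetries $(a,v)\mapsto(v,a)$ and $(a,v)\mapsto(-a,-v)$ reduce almost every common initialization to Assumption 3.

A \emph{run} $x(t)$, $t\ge0$, is one of the following:
\begin{itemize}
\item an absolutely continuous solution of \eqref{eq:flow};
\item the iteration \eqref{eq:iter} with $\eta_k=\eta(k+1)^{-p}$, $p\in[3/4,1]$ and $0<\eta\le\bar\eta$, interpolated linearly between the times $t_k=\sum_{k'<k}\eta_{k'}$.
\end{itemize}
The threshold $\bar\eta>0$ depends on the losses, $W$, $c$ and $x(0)$. Constants $C$ may depend on these data and on the run, but not on $t$.

Call $m^i_j=(a^i_j)^2-\|v^i_j\|^2$ the \emph{imbalance}. Local gradient flow conserves it. The key fact is that gossip increases $\sum_{i,j}\log m^i_j$ at a rate that controls the relative disagreement.

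\begin{lemma}\label{lem:mass}
Under Assumptions 1--3, every run has $a^i_j>0$ and $m^i_j\ge m_0$ at all times, for some $m_0>0$. Moreover,
\[
\int_0^t\sum_j\frac{\nd{x_j}^2}{A_j^2}\le C\log\big(2+\|x(t)\|^2\big).
\]
\end{lemma}
The proof is in Appendix~\ref{app:mass}. Relative disagreement is the only force that can balance a local gradient, and this gives our first theorem (Appendix~\ref{app:local}).

\begin{theorem}[Local stationarity]\label{thm:local}
Under Assumptions 1--3, for every $c>0$, every run and all $t>0$,
\[
\frac1t\int_0^t\sum_{i=1}^N\|g^i\|^2\le\frac{C\log(2+t)}t .
\]
\end{theorem}
The usual guarantees bound the gradient of $\F$. Theorem~\ref{thm:local} bounds each local gradient separately. To determine which local solutions are chosen, we add one assumption.

\textbf{Assumption 4 - Convex Losses:} Each $f_i$ is convex and $C^1$ in $\theta$ and attains its minimum. On each of its sublevel sets it satisfies a Polyak--{\L}ojasiewicz inequality $f_i\le C\|\nabla f_i\|^2$. The sublevel sets of $\F$ are bounded.

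Least squares satisfies Assumption 4, for both D-PSGD and NGC, whenever the pooled design has full column rank. The local problems may be heavily underdetermined.

\begin{theorem}[Implicit bias of gossip]\label{thm:main}
Under Assumptions 1--4, for every $c>0$ and every run, the distance from $\theta(t)$ to the solution set of \eqref{eq:P} tends to zero. If $R^*>0$, then also
\[
\frac{\|x(t)\|^2}{\sqrt t}\to2\sqrt N R^*,\qquad
\sqrt t\,\Phi(x(t))\to\frac{\sqrt NR^*}4,\qquad
\frac{A_j(t)^2}{\sqrt t}-\frac{2\nd{\theta_j(t)}}{\sqrt N}\to0 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:main}. It first shows that $\Phi\|x\|^2$ converges, adapting the normalized-margin argument of Lyu and Li \cite{lyu}. It then bounds the growth of each block's imbalance with a sharp constant. That bound plays the role of dual feasibility for \eqref{eq:P}.

When $R^*>0$, the stored parameters reach consensus, since $\Phi\to0$, while the models they represent stay apart. The gains record which blocks differ. The theorem also says exactly when cross-gradients produce a common model.

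\begin{corollary}\label{cor}
Under Assumptions 1--4, $\max_{i,l}\|\theta^i(t)-\theta^l(t)\|\to0$ if and only if $f_1,\dots,f_N$ have a common minimizer. In that case every limit point of every $\theta^i$ minimizes $\F$. For NGC with $\alpha=1$, the condition is that all neighborhood losses have a common minimizer.
\end{corollary}
This follows because $R^*=0$ exactly when a common minimizer exists. Without convexity we obtain a conditional statement (Appendix~\ref{app:kkt}).

\begin{theorem}[Nonlinear networks]\label{thm:kkt}
Let Assumptions 1--3 hold, and let each local objective be $\frac12\|r_i(\theta)\|^2$ for a residual map $r_i$. Suppose that $\theta(t)\to\theta_\infty$, that $r_i$ is $C^1$ near $\theta^i_\infty$, and that its Jacobian $Dr_i(\theta^i_\infty)$ has full row rank, for each $i$. Then $r_i(\theta^i_\infty)=0$ for all $i$, and
\[
R(\theta_\infty+h)\ge R(\theta_\infty)\quad\text{whenever } Dr_i(\theta^i_\infty)h^i=0\text{ for all }i .
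\]
\end{theorem}

\section{Exact Recovery of the Local Models}
\emph{\textbf{Setup:}} Agent $i$ observes $y_i=X_i\theta^i_\natural$. The matrices $X_i\in\mathbb R^{n\times d}$, $d\ge2$, have independent standard Gaussian entries. The true models are arbitrary, except that they coincide outside an unknown set $\mathcal S$ of $s\ge1$ coordinates. This is a stylized form of sparse heterogeneity. Label skew is one motivation, since changing positive class proportions in a well-specified softmax model changes only the intercepts.

The agents run D-PSGD with scalar blocks on $\ell_i(\theta)=\frac1{2n}\|X_i\theta-y_i\|^2$. Let $\chi=(1-\lambda_N(W))/(1-\lambda_2(W))$, where $\lambda_i(W)$ is the $i$th largest eigenvalue. This ratio is bounded on expanders.

\begin{theorem}[Exact recovery]\label{thm:rec}
There is an absolute constant $C_0$ with the following property. Let Assumption 2 hold, and let
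\[
n\ge C_0\Big(\frac dN+\chi\,s\log(dN)\Big).
\]
Then, with probability at least $0.9$ over the designs, every run satisfying Assumption 3, with any $c>0$, has $\theta^i(t)\to\theta^i_\natural$ for every $i$.
\end{theorem}

\emph{\textbf{Analysis:}} The proof is in Appendix~\ref{app:rec}. Estimators with explicit penalties for shared and individual structure are well studied \cite{jalali,lounici,gross}, and our analysis of \eqref{eq:P} uses standard tools. The new point is that unmodified D-PSGD computes such an estimator, without knowing $s$ or $\mathcal S$.

Table~\ref{tab} gives the comparison. Even if $\mathcal S$ is known, there are $d+s(N-1)$ free parameters and $nN$ equations, so exact recovery in general requires $n\ge d/N+s/2$. An isolated agent needs $n\ge d$. If the true models differ, no common model equals all of them. Gossip with gains frozen at $1$ also fails, because $\theta_\natural$ is an equilibrium only if $\Delta\theta_\natural=0$.

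\begin{table}[ht]
\centering
\caption{Samples per agent for exact recovery when the true models are not all equal.}\label{tab}
\begin{tabular}{lc}
\hline
Method & Samples\\
\hline
No communication & at least $d$\\
Any method that outputs a common model & never exact\\
D-PSGD with frozen gains, fixed $c$ & never exact\\
D-PSGD with trainable gains, fixed $c$ & $O(d/N+\chi s\log(dN))$\\
Lower bound for any method & $d/N+s/2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
With initially dominant gains and a fixed ratio of averaging rate to step size, gossip does not force a common model. For the convex losses treated here it fits each agent and minimizes a group-sparse measure of disagreement. This is harmful if one model is wanted, and it can be statistically near-optimal if each agent wants its own.

The results have limits. Theorem~\ref{thm:main} is asymptotic and gives no rate for $\theta(t)$. Theorem~\ref{thm:kkt} assumes convergence. A constant step size tracks the flow only over finite horizons, because the curvature grows with the gains. Decaying $\eta_k$ at a fixed averaging rate is a different regime. We do not treat mini-batch noise, momentum, NGC with $\alpha<1$, or matrix-valued gains.

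\begin{thebibliography}{99}\small
\bibitem{ngc} S. A. Aketi, S. Kodge, K. Roy. Neighborhood gradient clustering: An efficient decentralized learning method for non-IID data distributions. arXiv:2209.14390, 2022.
\bibitem{collins} L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. FedAvg with fine tuning: Local updates lead to representation learning. NeurIPS, 2022.
\bibitem{ds} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{davis} D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 2020.
\bibitem{du} S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
\bibitem{cga} Y. Esfandiari et al. Cross-gradient aggregation for decentralized learning from non-IID data. ICML, 2021.
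\bibitem{gross} S. Gross, R. Tibshirani. Data shared lasso: A novel tool to discover uplift. \emph{Comput. Stat. Data Anal.}, 2016.
\bibitem{jalali} A. Jalali, P. Ravikumar, S. Sanghavi, C. Ruan. A dirty model for multi-task learning. NeurIPS, 2010.
\bibitem{kunin} D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.
\bibitem{lt} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lian} X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.
\bibitem{lim} J. Lim, S. Kim, S.-M. Moon. Convergence analysis of federated learning methods using backward error analysis. arXiv:2503.03139, 2025.
\bibitem{qgm} T. Lin, S. P. Karimireddy, S. Stich, M. Jaggi. Quasi-global momentum: Accelerating decentralized deep learning on heterogeneous data. ICML, 2021.
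\bibitem{lounici} K. Lounici, M. Pontil, S. van de Geer, A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.}, 2011.
\bibitem{lyu} K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
\bibitem{rwy} G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{JMLR}, 2010.
\bibitem{d2} H. Tang, X. Lian, M. Yan, C. Zhang, J. Liu. $D^2$: Decentralized training over decentralized data. ICML, 2018.
\bibitem{woodworth} B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
\bibitem{yuan} K. Yuan, Q. Ling, W. Yin. On the convergence of decentralized gradient descent. \emph{SIAM J. Optim.}, 2016.
\bibitem{zeng} J. Zeng, W. Yin. On nonconvex decentralized gradient descent. \emph{IEEE Trans. Signal Process.}, 2018.
\bibitem{vardhan} H. Zhu, H. Vardhan, A. Mazumdar. Effectiveness of distributed gradient descent with local steps for overparameterized models. arXiv:2412.07971, 2024.
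\bibitem{zhu} Z. Zhu, Q. Li, X. Yang, G. Tang, M. Wakin. Global optimality in distributed low-rank matrix factorization. arXiv:1811.03129, 2018.
\bibitem{ziyin} L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Preliminaries}
Write $S=\|x\|^2$ and $z=\|\nabla\Phi\|$, where
\begin{equation}\label{eq:grad}
(\nabla_a\Phi)^i_j=\ip{v^i_j}{g^i_j}+(\Delta a_j)^i,\qquad(\nabla_v\Phi)^i_j=a^i_jg^i_j+(\Delta v_j)^i .
\end{equation}
By connectivity, for a tuple $y$ with mean $\bar y$, the seminorms $\nd y$, $\|\Delta y\|$ and $\max_i\|y^i-\bar y\|$ are equivalent. Identities involving time derivatives hold almost everywhere. A definable locally Lipschitz function satisfies the chain rule along absolutely continuous curves, for every Clarke subgradient \cite[Theorem 5.8]{davis}. Hence $\dot\Phi=\ip{\nabla\Phi}{\dot x}$ in all cases.

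We treat both kinds of run together. Given $\delta_0\in(0,1/4]$, we claim that for small $\bar\eta$ every run satisfies
\begin{equation}\label{eq:pert}
\dot x=-\nabla\Phi+\xi,\qquad\|\xi\|\le\delta\|\dot x\|,\qquad\delta(t)=\delta_0(1+t)^{-2}.
\end{equation}
On any initial interval where \eqref{eq:pert} holds, we have $\|\dot x\|\le2z$, and therefore
\begin{equation}\label{eq:energy}
\dot\Phi\le-(1-2\delta)z^2,\qquad\int_0^tz^2\le2\Phi(x(0)),\qquad S(t)\le C_1(1+t).
\end{equation}
The last bound follows by Cauchy--Schwarz, with $C_1$ independent of $\delta_0$ and $\eta$.

For the flow, $\xi=0$. For the iteration, $\xi=\nabla\Phi(x(t))-\nabla\Phi(x_{(k)})$ on $[t_k,t_{k+1}]$. The map $\nabla\Phi$ is $C(1+B)$-Lipschitz on $\{\|x\|^2\le B\}$. So $\|\xi\|\le C(1+t)\eta_k\|\dot x\|$ until the first time that $S=2C_1(1+t)$. For $\eta\le1$ we have $1+t_{k+1}\le5(k+1)^{1/4}$, so $\eta_k\le125\eta(1+t)^{-3}$. For small $\bar\eta$ this gives \eqref{eq:pert} up to that time, and \eqref{eq:energy} shows that the time never arrives. This proves the claim.

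Finally put $\zeta=\sqrt S\|\xi\|$. Then $\int_0^\infty\zeta\le C\delta_0\int_0^\infty(1+t)^{-3/2}z\le C\delta_0$, with $C$ independent of $\delta_0$ and $\eta$.

\subsection{Proof of Lemma~\ref{lem:mass}}\label{app:mass}
Let $[x,x']=aa'-\ip v{v'}$. The terms containing $g$ cancel in the derivative of the imbalance:
\begin{equation}\label{eq:mdot}
\dot m^i_j=-2[x^i_j,(\Delta x_j)^i]+O(\zeta)=2c\sum_lw_{il}\big([x^i_j,x^l_j]-m^i_j\big)+O(\zeta),
\end{equation}
where the error is at most $2\zeta$.

On the cone $a>\|v\|$, the reverse Cauchy--Schwarz inequality gives $[x^i_j,x^l_j]\ge(m^i_jm^l_j)^{1/2}$. So, while all blocks are in the cone, $\min_im^i_j$ has derivative at least $-2\zeta$. Let $m_0$ be half the smallest initial imbalance, and fix $\delta_0$ so that $2\int_0^\infty\zeta\le m_0$. Then $m^i_j\ge m_0$ and $a^i_j\ge\sqrt{m_0}$ at all times.

On the cone, the Hessian of $\varphi(a,v)=-\log(a^2-\|v\|^2)$ has its eigenvalues among $2/(a\pm\|v\|)^2$ and $2/(a^2-\|v\|^2)$. All are at least $1/(2a^2)$. The cone is convex and $a^i_j\le NA_j$, so
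\begin{equation}\label{eq:Pi}
\Pi:=\sum_jc\sum_{i<l}w_{il}\ip{\nabla\varphi(x^i_j)-\nabla\varphi(x^l_j)}{x^i_j-x^l_j}\ \ge\ \sum_j\frac{\nd{x_j}^2}{2N^2A_j^2}.
\end{equation}
Dividing \eqref{eq:mdot} by $m^i_j$ and summing gives
\[
\frac d{dt}\sum_{i,j}\log m^i_j=\sum_{i,j}\ip{\nabla\varphi(x^i_j)}{(\Delta x_j)^i}+O(\zeta)=\Pi+O(\zeta).
\]
Since $m^i_j\le S$, it follows that
\begin{equation}\label{eq:H}
\int_0^t\Pi\le NJ\log S(t)+C .
\end{equation}
Together with \eqref{eq:Pi}, this proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
Since $\Phi$ is nonincreasing, $|a^i_j-A_j|\le C$. Together with $a^i_j\ge\sqrt{m_0}$, this gives $a^i_j\ge A_j/C$. By \eqref{eq:grad},
\begin{equation}\label{eq:g}
g^i_j=\big((\nabla_v\Phi)^i_j-(\Delta v_j)^i\big)/a^i_j .
\end{equation}
Put $\varepsilon=z^2+\Pi$. Then \eqref{eq:energy}, \eqref{eq:Pi} and \eqref{eq:H} give
\begin{equation}\label{eq:eps}
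\|g\|^2+\sum_j\frac{\nd{x_j}^2}{A_j^2}\le C\varepsilon,\qquad\int_0^t\varepsilon\le C\log(2+t).
\end{equation}
This proves the theorem.\qed

\medskip
We record one more consequence. By \eqref{eq:H}, $S(t)\ge C^{-1}\exp\big(\frac1{NJ}\int_0^t\Pi\big)$. Also $S\ge m_0$, and $z^2$ is integrable. Hence
\begin{equation}\label{eq:int}
\int_0^\infty\varepsilon\,S^{-r}<\infty\qquad\text{for every }r>0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The next three lemmas assume only Assumptions 1--3 and that, for all large $t$,
\begin{equation}\label{eq:hyp}
\sum_if_i(\theta^i)\le C\|g\|^2,\qquad\|\theta\|\le C\big(1+R(\theta)\big).
\end{equation}
Integrals start at a fixed large time. Let $M=\sum_{i,j}m^i_j=S-2\|v\|^2$.

\subsubsection{Growth of the total imbalance}
\begin{lemma}\label{lem:growth}
Under \eqref{eq:hyp}, $\Phi M$ converges to some $\kappa\in[0,\infty)$. The variables $\theta$ and $v$ are bounded, $\Phi\to0$, and
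\[
\limsup_{t\to\infty}R(\theta(t))\le\sqrt{2\kappa/N}.
\]
If $\kappa>0$, then $S\sim M\sim\sqrt{8\kappa t}$.
\end{lemma}

\begin{proof}
Since $\theta^i_j-A_jv^i_j=(a^i_j-A_j)v^i_j$, we have
\begin{equation}\label{eq:block}
\big|\nd{\theta_j}-A_j\nd{v_j}\big|\le C\sqrt\Phi\,\|v\| .
\end{equation}
Also $\sum_jA_j^2\le S/N$ and $\nd v^2\le2\Phi$, so
\begin{equation}\label{eq:CS}
R(\theta)\le\sqrt{2\Phi S/N}+C\sqrt\Phi\,\|v\|\le C\sqrt{\Phi S}.
\end{equation}
From $\|v^i_j\|^2\le\|\theta^i_j\|$, \eqref{eq:hyp} and \eqref{eq:CS} we get $\|v\|^2\le C\sqrt S$. As $M\ge m_0$, this gives
\[
S/C\le M\le S,\qquad\frac1M-\frac1S\le CM^{-3/2}.
\]

Define $E=2\sum_if_i(\theta^i)+2\nd a^2$, so that $\nd v^2-\nd a^2=2\Phi-E$. By \eqref{eq:grad}, $\nd a^2\le C(z^2+\|v\|^2\|g\|^2)$. With \eqref{eq:eps} and \eqref{eq:hyp}, this yields $0\le E\le C\varepsilon\sqrt S$. So $E/S$ is integrable, by \eqref{eq:int}. Summing \eqref{eq:mdot} gives $\dot M=2(2\Phi-E)+O(\zeta)$. Therefore
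\begin{equation}\label{eq:Mdot}
\frac{\dot M}M=\frac{4\Phi}M+q,\qquad\int^\infty|q|<\infty .
\end{equation}
Multiplying by $M^{-1/2}$ and integrating shows that $\int^\infty\Phi M^{-3/2}<\infty$.

If $\Phi$ reaches zero, it stays there and $\kappa=0$. Otherwise we use \eqref{eq:grad} to write $\ip{(-a,v)}{\nabla\Phi}=2\Phi-E$. Hence $z^2\ge(2\Phi-E)^2/S\ge4\Phi(\Phi-E)/S$. By \eqref{eq:energy} and \eqref{eq:Mdot},
\[
\frac d{dt}\log(\Phi M)\le4\Phi\Big(\frac1M-\frac1S\Big)+\frac{8\delta\Phi+4E}S+q .
\]
Every term on the right is absolutely integrable. So $\Phi M$ converges to a finite $\kappa\ge0$. By \eqref{eq:CS} and \eqref{eq:hyp}, $\theta$ is bounded, and then so is $v$.

If $\kappa=0$, then $\Phi\to0$ and $R(\theta)\to0$. If $\kappa>0$, put $\widetilde M=M\exp(\int_t^\infty q)$. By \eqref{eq:Mdot},
\[
\frac d{dt}\widetilde M^2=8\Phi M\exp\Big(2\int_t^\infty q\Big)\to8\kappa .
\]
Thus $S\sim M\sim\sqrt{8\kappa t}$ and $\Phi\to0$. The bound on $R$ follows from the first inequality in \eqref{eq:CS}.
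\end{proof}

\subsubsection{A sharp bound for each block}
\begin{lemma}\label{lem:budget}
Under \eqref{eq:hyp}, if $\kappa>0$, then for every $j$,
\[
\int^t\frac{\nd{v_j}^2}{A_j^2}\le\Big(\frac N4+o(1)\Big)\log t .
\]
\end{lemma}

\begin{proof}
We omit the index $j$ on $a$, $v$ and $A$. Let $\bar v$ be the mean of the $v^i$, and let $\rho=\|\bar v\|/A$. The set $\{a\ge(m_0+\|v\|^2)^{1/2}\}$ is convex, so $A^2-\|\bar v\|^2\ge m_0$. Since $\bar v$ is bounded, $1-\rho^2\ge1/C$. Since $\Phi\to0$, the differences between agents tend to zero. Hence
\begin{equation}\label{eq:Mj}
M_j:=\sum_im^i_j=(1+o(1))\,NA^2(1-\rho^2),\qquad v^i/a^i=\bar v/A+o(1).
\end{equation}

Eliminating $g$ from \eqref{eq:grad} gives $(\Delta a)^i=\ip{v^i/a^i}{(\Delta v)^i}+O(z)$. Multiply by $a^i-A$ and sum over $i$. Cauchy--Schwarz for the form $\ip\cdot{\Delta\,\cdot}$ yields
\[
\nd a\le(\rho+o(1))\nd v+Cz .
\]
So for every $\tau>0$ and all large $t$, $\nd a^2\le(\rho^2+\tau)\nd v^2+C_\tau z^2$.

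By \eqref{eq:mdot}, $\dot M_j=2(\nd v^2-\nd a^2)+O(\zeta)$. On dividing by \eqref{eq:Mj}, the factor $1-\rho^2$ cancels. For small $\tau$ and large $t$ we get
\[
\frac d{dt}\log M_j\ge\frac{2(1-C\tau)}N\,\frac{\nd v^2}{A^2}-C_\tau z^2-C\zeta .
\]
Integrate, use $\log M_j\le\log M\le\frac12\log t+C$, and let $\tau\to0$.
\end{proof}

\subsubsection{Comparison with a fixed tuple}
\begin{lemma}\label{lem:dual}
Assume \eqref{eq:hyp}. Let $\psi$ be a fixed tuple of models with $\ip g{\theta-\psi}\ge-o(1)\|g\|$ as $t\to\infty$. Then $R(\psi)\ge\sqrt{2\kappa/N}$.
\end{lemma}

\begin{proof}
We may assume $\kappa>0$. Since $v$ is bounded, \eqref{eq:g} gives $-\ip g\theta=\nd v^2+O(z)$. Next, $|1/a^i_j-1/A_j|\le C\nd{a_j}/A_j^2$. So \eqref{eq:g} and \eqref{eq:eps} give
\[
-\ip g\psi=\sum_j\frac{\ip{\Delta v_j}{\psi_j}}{A_j}+O(z+\varepsilon).
\]
The hypothesis on $\psi$ now implies
\begin{equation}\label{eq:cmp}
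\nd v^2\le\sum_j\nd{\psi_j}\frac{\nd{v_j}}{A_j}+C(z+\varepsilon)+o(1)\|g\| .
\end{equation}

We divide by $M$ and integrate. By Lemma~\ref{lem:growth}, $\int^tM^{-2}\sim\log t/(8\kappa)$. Since $\dot M\le2\nd v^2+C\zeta$, the left side contributes at least $\frac12\log M-C=(\frac14+o(1))\log t$.

The error terms contribute $o(\log t)$. Indeed, Cauchy--Schwarz gives $\int^tz/M=O(\sqrt{\log t})$ and, with \eqref{eq:eps}, $\int^t\|g\|/M=O(\log t)$. Also $\int^\infty\varepsilon/M<\infty$ by \eqref{eq:int}.

For the main term, Cauchy--Schwarz and Lemma~\ref{lem:budget} give
\[
\int^t\frac{\nd{v_j}}{A_jM}\le\Big(\sqrt{\frac N{32\kappa}}+o(1)\Big)\log t .
\]
Comparing coefficients of $\log t$ gives $\frac14\le R(\psi)\sqrt{N/(32\kappa)}$, which is the claim.
\end{proof}

\subsubsection{Completing the proof}
We first check \eqref{eq:hyp}. The run stays in the closed convex set $\mathcal K=\{\theta:\sum_if_i(\theta^i)\le\Phi(x(0))\}$. The first inequality holds on $\mathcal K$ by Assumption 4.

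Suppose the second fails on $\mathcal K$. Then there are points of $\mathcal K$ with $\|\theta\|\to\infty$ and $R(\theta)/\|\theta\|\to0$. A limit $h$ of $\theta/\|\theta\|$ is a recession direction of $\mathcal K$ with $R(h)=0$, so $h^1=\dots=h^N\ne0$. Each $f_i$ is bounded along a ray in this direction. By convexity, it is nonincreasing along every parallel ray. This contradicts the boundedness of the sublevel sets of $\F$.

So \eqref{eq:hyp} holds on $\mathcal K$. It also shows that \eqref{eq:P} has a solution $\psi$, because its feasible set is nonempty, closed and contained in $\mathcal K$. Each $\psi^i$ minimizes the convex function $f_i$, so $\ip g{\theta-\psi}\ge0$. Lemmas~\ref{lem:growth} and \ref{lem:dual} give
\[
\limsup_{t\to\infty}R(\theta(t))\le\sqrt{2\kappa/N}\le R^* .
\]
As $\theta$ is bounded and $\Phi\to0$, every limit point of $\theta$ is feasible, and hence optimal. This proves the convergence claim. It also shows that $R(\theta(t))\to R^*$ and $\kappa=N(R^*)^2/2$.

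Now let $R^*>0$. The first two limits follow from $S\sim\sqrt{8\kappa t}$ and $\Phi S\to\kappa$. For the third, consider the vectors $(A_j\sqrt{N/S})_j$ and $(\nd{v_j}/\sqrt{2\Phi})_j$. Both have norm at most $1$, and by \eqref{eq:block} their inner product tends to $1$. So their difference tends to zero. Using \eqref{eq:block} again, $NA_j^2/S-\nd{\theta_j}/R^*\to0$, which gives the third limit.\qed

\subsection{Proof of Theorem~\ref{thm:kkt}}\label{app:kkt}
For large $t$ we have $g^i=Dr_i(\theta^i)^\top r_i(\theta^i)$, and the rank condition gives $\|r_i(\theta^i)\|\le C\|g^i\|$. Theorem~\ref{thm:local} gives $\liminf\|g\|=0$, so $r_i(\theta^i_\infty)=0$. In particular, the objectives $\frac12\|r_i\|^2$ already have infimum zero. Both inequalities in \eqref{eq:hyp} hold, the second because $\theta$ is bounded.

Let $h$ be as in the statement and put $\psi=\theta_\infty+h$. Then $Dr_i(\theta^i)(\theta^i-\psi^i)\to0$, so
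\[
\ip g{\theta-\psi}=\sum_i\ip{r_i(\theta^i)}{Dr_i(\theta^i)(\theta^i-\psi^i)}=o(1)\|g\| .
\]
Lemmas~\ref{lem:growth} and \ref{lem:dual} give $R(\theta_\infty)\le\sqrt{2\kappa/N}\le R(\psi)$.\qed

\subsection{Proof of Theorem~\ref{thm:rec}}\label{app:rec}
In this proof all constants are absolute. Let $X$ be the $nN\times d$ matrix obtained by stacking the $X_i$. For a tuple $h$, write $h^i=\bar h+e^i$ with $\sum_ie^i=0$, and put
\[
\|e\|_{2,1}=\sum_j\|e_j\|,\qquad\nu(h)=\sqrt{Nd}\,\|\bar h\|+\sqrt{N+\log d}\,\|e\|_{2,1}.
\]
For large $C_0$, the following events hold together with probability at least $0.9$.
\begin{enumerate}
\item[(a)] All singular values of $X$ lie in $[\frac12\sqrt{nN},\,2\sqrt{nN}]$.
\item[(b)] $\|X_iu\|\ge\frac14\sqrt n\|u\|-9\sqrt{\log d}\,\|u\|_1$ for all $i$ and all $u\in\mathbb R^d$.
\item[(c)] $\sum_i\|X_ih^i\|_1\ge n\sqrt{2/\pi}\sum_i\|h^i\|-C_2\sqrt n\,\nu(h)$ for all $h$.
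\end{enumerate}
Event (a) follows from the Gaussian singular value bounds \cite{ds}: all singular values are within $\sqrt d+\tau$ of $\sqrt{nN}$, except with probability $2e^{-\tau^2/2}$.

For a single $i$, event (b) is \cite[Theorem 1]{rwy} with identity covariance. It fails with probability at most $Ce^{-n/C}$, and we take a union bound over $i$.

For (c), note that $\mathbb E\|X_ih^i\|_1=n\sqrt{2/\pi}\|h^i\|$. Let $Z^i$ be independent standard Gaussian vectors in $\mathbb R^d$. Symmetrization and contraction \cite{lt} give
\begin{align*}
\mathbb E\sup_{\nu(h)\le1}\sum_i\big(\mathbb E\|X_ih^i\|_1-\|X_ih^i\|_1\big)
&\le2\sqrt n\;\mathbb E\sup_{\nu(h)\le1}\sum_i\ip{Z^i}{h^i}\\
&\le2\sqrt n\Big(\frac{\mathbb E\|\sum_iZ^i\|}{\sqrt{Nd}}+\frac{\mathbb E\max_j\|Z_j\|}{\sqrt{N+\log d}}\Big)\le C\sqrt n .
\end{align*}
Here we used $\mathbb E\max_j\|Z_j\|\le\sqrt N+\sqrt{2\log d}$. The supremum is nonnegative, so Markov's inequality gives (c) with probability $0.99$.

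Assume (a)--(c). By (a), Assumption 4 holds. By Theorem~\ref{thm:main}, it suffices to show that $\theta_\natural$ is the only solution of \eqref{eq:P}.

Let $\theta_\natural+h$ be a solution, so that $X_ih^i=0$ for all $i$. From $R(\theta_\natural+h)\le R(\theta_\natural)$ we get $\sum_{j\notin\mathcal S}\nd{e_j}\le\sum_{j\in\mathcal S}\nd{e_j}$. The nonzero eigenvalues of $\Delta$ have ratio at most $\chi$, so
\begin{equation}\label{eq:cone}
\|e\|_{2,1}\le2\sqrt{\chi s}\,\|e\| .
\end{equation}
Since $\sum_i\|h^i\|\ge N\|\bar h\|$, (c) and \eqref{eq:cone} give
\[
nN\sqrt{2/\pi}\,\|\bar h\|\le C_2\sqrt{nNd}\,\|\bar h\|+2C_2\sqrt{n(N+\log d)\chi s}\,\|e\| .
\]
For large $C_0$, this implies $\sqrt N\|\bar h\|\le\|e\|/32$.

Minkowski's inequality gives $(\sum_i\|e^i\|_1^2)^{1/2}\le\|e\|_{2,1}$. So (b) and \eqref{eq:cone} yield $(\sum_i\|X_ie^i\|^2)^{1/2}\ge\frac18\sqrt n\|e\|$. On the other hand $X_ie^i=-X_i\bar h$, and therefore, by (a),
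\[
\tfrac18\sqrt n\,\|e\|\le\|X\bar h\|\le2\sqrt{nN}\,\|\bar h\|\le\tfrac1{16}\sqrt n\,\|e\| .
\]
Hence $e=0$ and $\bar h=0$.\qed

\end{document}
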